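\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\one}{\mathbf{1}_N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pr}{pr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\title{\bf Estimating the Error of Sinkhorn Multidimensional Scaling via Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the error estimate of Yachimura, Okamoto, and Cavallina for Sinkhorn multidimensional scaling (Sinkhorn MDS), in a corrected form. A correction is necessary: three measures on the real line show that the printed statement, which matches the two embeddings only by the signs of their eigenvectors, is false. Once the embeddings are matched by an orthogonal matrix, we prove the estimate under the original hypotheses, with a smaller constant and without the term linear in the regularization parameter. The proof rests on completing one square and uses no perturbation theorem for eigenvalues or eigenvectors. It also gives the estimate for matching by signs, with the smallest leading eigenvalue gap in the denominator.
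\end{abstract}

\section{Introduction}\label{sec:intro}

The problem of recovering points from their mutual distances has a long history. Schoenberg \cite{Sch} characterized the finite metric spaces that embed in a Euclidean space, and Torgerson \cite{Tor} developed the corresponding method of data analysis, now called \textit{classical multidimensional scaling} (MDS). When the data are probability measures, one can apply MDS to their Wasserstein distances, as in Wassmap \cite{HHK}.

To visualize shape functionals at a lower computational cost, Yachimura, Okamoto, and Cavallina \cite{YOC} replaced the transport cost by the Sinkhorn divergence \cite{GPC,Fey} with parameter $\eps>0$. Their main result compares the resulting embedding $\Phi_\eps$ into $\RR^k$ with the unregularized embedding $\Phi$. Let $\mu_1,\ldots,\mu_N$ be probability measures with $n_1,\ldots,n_N$ atoms, let $L:=\log(\max_i n_i)$, and let $\lambda_1\ge\cdots\ge\lambda_N$ be the eigenvalues of the unregularized Gram matrix. Assume that $\lambda_k>0$, that $\lambda_k>\lambda_{k+1}$, and that corresponding eigenvectors of the two Gram matrices have nonnegative inner products. Then \cite[Theorem 3.2]{YOC} asserts that
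\begin{equation}\label{original}
\frac1N\sum_{i=1}^N\|\Phi_\eps(\mu_i)-\Phi(\mu_i)\|^2
\le \frac{64\lambda_1kN}{(\lambda_k-\lambda_{k+1})^2}L^2\eps^2+4kL\eps .
\end{equation}
The argument in \cite{YOC}, which is the only one we know of, treats the eigenvalues by Weyl's inequality and the eigenvectors by the Davis--Kahan theorem in the form of \cite[Theorem 2]{YWS}.

However, \eqref{original} is false as stated (see Section~\ref{sec:example}). The theorem in \cite{YWS} bounds the principal angles between two subspaces, whereas \cite[Lemma 2.4]{YOC} quotes it for the angles between individual eigenvectors. A gap after $\lambda_k$ does not stop the first $k$ eigenvectors from turning within their span. There are two natural corrections: one can compare the embeddings up to an orthogonal transformation of $\RR^k$, or one can take all of the first $k$ gaps into account. The first is the usual convention for MDS, and it changes no distance in the resulting picture.

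In this paper, we prove both corrected statements. The main one (Theorem~\ref{thm:main}) adds no hypothesis and replaces the right-hand side of \eqref{original} by the smaller quantity
\[
\frac{3\lambda_kN}{8(\lambda_k-\lambda_{k+1})^2}L^2\eps^2 .
\]
The other follows in Corollary~\ref{cor:signs}. The simplification comes from never separating eigenvalues from eigenvectors. Each embedding solves a least-squares problem, and we test each solution in the other problem. A single identity, \eqref{square} below, yields both the minimality and the growth of the objective away from its minimizers. Only the spectral theorem, the polar decomposition, and the inequalities of Cauchy--Schwarz and Jensen are taken for granted.

Several ideas come from earlier work. The least-squares property of MDS is due to Eckart and Young \cite{EY} and Mardia \cite{Mar}. Vu and Lei \cite[Lemma 4.2 and Corollary 4.1]{VL} used the growth of an objective in place of the Davis--Kahan theorem for principal subspaces, and we follow their strategy. Our inequality \eqref{growth} is the positive semidefinite counterpart of an inequality of Barber and Ha \cite{BH} for rank constraints, which is related to Federer's notion of reach \cite{Fed}. Inequality \eqref{procrustes} is known, with a better constant, from Tu et al.\ \cite[Lemma 5.4]{Tu}; see also \cite[Theorem 1]{AJP}, whose proof uses the same splitting into two blocks. Here both inequalities are derived from scratch in one computation. For perturbation bounds for MDS near a configuration that is exactly Euclidean in the target dimension, we refer to \cite{Sib,AJP} and, in the Wasserstein setting, to \cite{CHKM}. Our Gram matrices may be indefinite and of any rank.

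Section~\ref{sec:pre} fixes the notation and proves one lemma on MDS and one on entropic transport. Section~\ref{sec:main} deduces the error estimates. Section~\ref{sec:example} gives the counterexample to \eqref{original} and shows that the order $\eps^2$ is optimal.

\section{Preliminaries}\label{sec:pre}

For matrices or vectors of equal size, we write $\langle P,P'\rangle:=\tr(P^TP')$ and $\|P\|^2:=\langle P,P\rangle$. Thus $\|\cdot\|$ is always the Frobenius or Euclidean norm. The group of $k\times k$ orthogonal matrices is denoted by $O(k)$.

\subsection{Classical multidimensional scaling}

Let $\one:=(1,\ldots,1)^T$, and let $H_N:=I_N-\frac1N\one\one^T$ be the orthogonal projection onto $\one^\perp$. By a \textit{Gram matrix} we mean a symmetric $N\times N$ matrix $B$ with $B\one=0$, not necessarily positive semidefinite. A symmetric matrix $A$ of dissimilarities gives the Gram matrix $-\frac12H_NAH_N$.

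Let $\lambda_1\ge\cdots\ge\lambda_N$ be the eigenvalues of a Gram matrix $B$, let $v_1,\ldots,v_N$ be any corresponding orthonormal eigenvectors, and let $\pr(B)$ be the number of positive eigenvalues. Since $0$ is an eigenvalue, $k\le\pr(B)$ implies $k<N$ and $\lambda_{k+1}\ge0$.

\begin{dfn}[MDS configuration]\label{def:mds}
With $\lambda_j^+:=\max\{\lambda_j,0\}$, the $k$-dimensional MDS configuration of $B$ is
\[
X:=\Big[\sqrt{\lambda_1^+}\,v_1\ \ \cdots\ \ \sqrt{\lambda_k^+}\,v_k\Big]\in\RR^{N\times k}.
\]
The strain of an arbitrary $Y\in\RR^{N\times k}$ is $f_B(Y):=\|B-YY^T\|^2$.
\end{dfn}

\subsection{A least-squares tool for perturbation analysis}

The following lemma contains all the linear algebra that we need.

\begin{lem}[Growth of the strain]\label{lem:strain}
Let $X$ be the $k$-dimensional MDS configuration of a Gram matrix $B$. Then $X$ minimizes $f_B$. Moreover, if $k\le\pr(B)$, then every $Y\in\RR^{N\times k}$ satisfies
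\begin{align}
f_B(Y)-f_B(X)&\ge\frac{\lambda_k-\lambda_{k+1}}{\lambda_k}\,\|\Delta\|^2,\label{growth}\\
\min_{Q\in O(k)}\|YQ-X\|^2&\le\frac{3}{2\lambda_k}\,\|\Delta\|^2,\label{procrustes}
\end{align}
where $\Delta:=YY^T-XX^T$.
\end{lem}

\begin{proof}
The residual $R:=B-XX^T$ satisfies $RX=0$. Hence, for every $Y$,
\begin{equation}\label{expand}
f_B(Y)-f_B(X)=\|R-\Delta\|^2-\|R\|^2=\|\Delta\|^2-2\tr(Y^TRY).
\end{equation}
If $\lambda_k\le0$, then $R$ is negative semidefinite, so $X$ is a minimizer. It remains to prove \eqref{growth}, which implies minimality, and \eqref{procrustes} when $\lambda_k>0$.

In the basis $v_1,\ldots,v_N$, we have $R=\diag(0,\ldots,0,\lambda_{k+1},\ldots,\lambda_N)$ and
\[
X=\begin{pmatrix}D\\0\end{pmatrix},\qquad
Y=\begin{pmatrix}S\\Z\end{pmatrix},\qquad
D:=\diag\big(\sqrt{\lambda_1},\ldots,\sqrt{\lambda_k}\big).
\]
Neither claim changes if $Y$ is multiplied on the right by an orthogonal matrix. By the polar decomposition, we may therefore assume that the $k\times k$ block $S$ is symmetric and positive semidefinite. Using $\|YY^T\|=\|Y^TY\|$ and $S^2=Y^TY-Z^TZ$, we complete the square:
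\begin{equation}\label{square}
\begin{aligned}
\|\Delta\|^2&=\|Y^TY\|^2-2\langle S^2,D^2\rangle+\|D^2\|^2\\
&=\|Y^TY-D^2\|^2+2\|ZD\|^2 .
\end{aligned}
\end{equation}
Thus $\|Z\|^2\le\|\Delta\|^2/(2\lambda_k)$. Since $\tr(Y^TRY)\le\lambda_{k+1}\|Z\|^2$ and $\lambda_{k+1}\ge0$, \eqref{growth} follows from \eqref{expand}.

Next, put $W:=S-D$. The upper left block of $\Delta$ is $S^2-D^2=SW+WD$, so
\[
\|\Delta\|\,\|W\|\ge\langle SW+WD,W\rangle=\tr\big(W(S+D)W\big)\ge\sqrt{\lambda_k}\,\|W\|^2 .
\]
Thus $\|W\|^2\le\|\Delta\|^2/\lambda_k$. Since $\|Y-X\|^2=\|W\|^2+\|Z\|^2$, we obtain \eqref{procrustes}.
\end{proof}

\subsection{Entropic optimal transport and Sinkhorn divergence}

Let $\mathcal P_n$ be the set of probability vectors in $\RR^n$ with positive entries. (With the convention of \cite{YOC}, a zero entry leaves the Sinkhorn divergence undefined.) For $\mu\in\mathcal P_n$ and $\nu\in\mathcal P_m$, let $\Pi(\mu,\nu)$ be the set of nonnegative $n\times m$ matrices with row sums $\mu$ and column sums $\nu$. Given a cost matrix $C$ and $\eps\ge0$, set
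\[
\OT_\eps(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\big\{\langle C,\pi\rangle+\eps H(\pi)\big\},
\qquad
H(\pi):=\sum_{a,b}\pi_{ab}\log\frac{\pi_{ab}}{\mu(a)\nu(b)},
\]
where $0\log0:=0$. We write $\OT:=\OT_0$. The Sinkhorn divergence is
\[
SD_\eps(\mu,\nu):=\OT_\eps(\mu,\nu)-\tfrac12\OT_\eps(\mu,\mu)-\tfrac12\OT_\eps(\nu,\nu).
\]
The next bound is standard; a version with $\log(nm)$ appears in the proof of \cite[Theorem 2.5]{YOC}.

\begin{lem}[Error of the entropic cost]\label{lem:entropy}
For $\mu\in\mathcal P_n$, $\nu\in\mathcal P_m$, and $\eps>0$,
\[
0\le\OT_\eps(\mu,\nu)-\OT(\mu,\nu)\le\eps\log n .
\]
\end{lem}

\begin{proof}
Every $\pi\in\Pi(\mu,\nu)$ satisfies
\[
0\le H(\pi)\le\sum_a\mu(a)\log\frac1{\mu(a)}\le\log n .
\]
The middle inequality follows from $\pi_{ab}\le\nu(b)$, and the outer two from Jensen's inequality. Multiply by $\eps$, add $\langle C,\pi\rangle$, and minimize over $\pi$.
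\end{proof}

\section{Sinkhorn multidimensional scaling}\label{sec:main}

In this section, we fix $\eps>0$ and measures $\mu_i\in\mathcal P_{n_i}$ for $i=1,\ldots,N$, and we put $L:=\log(\max_in_i)$. The cost matrices are arbitrary, provided that the matrices $A$ and $A_\eps$ below are symmetric, as the definition of MDS requires.

\begin{dfn}[Sinkhorn MDS \cite{YOC}]\label{def:smds}
Let $A_\eps:=(SD_\eps(\mu_i,\mu_j))_{ij}$ and $B_\eps:=-\frac12H_NA_\eps H_N$. Let $X_\eps$ be the $k$-dimensional MDS configuration of $B_\eps$, formed from eigenvalues $\lambda_{j,\eps}$ and eigenvectors $v_{j,\eps}$. Then $\Phi_\eps(\mu_i)\in\RR^k$ is the $i$-th row of $X_\eps$. The objects $B$, $\lambda_j$, $v_j$, $X$, and $\Phi$ are obtained in the same way from $A:=(\OT(\mu_i,\mu_j))_{ij}$.
\end{dfn}

This agrees with \cite[Definition 3.1]{YOC} whenever the square roots there are real. Because of the positive parts in Definition~\ref{def:mds}, we need no assumption on the spectrum of $B_\eps$.

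\subsection{Error estimate of Sinkhorn MDS up to an orthogonal transformation}

\begin{thm}[Error estimate of Sinkhorn MDS]\label{thm:main}
Let $k\le\pr(B)$ and $\lambda_k>\lambda_{k+1}$. Then, for every $\eps>0$ and every choice of the orthonormal eigenvectors,
\begin{equation}\label{main}
\min_{Q\in O(k)}\frac1N\sum_{i=1}^N\|Q\Phi_\eps(\mu_i)-\Phi(\mu_i)\|^2
\le\frac{3\lambda_kN}{8(\lambda_k-\lambda_{k+1})^2}\,L^2\eps^2 .
\end{equation}
\end{thm}

\begin{rem}
The right-hand side of \eqref{main} is at most $1/(170k)$ times the first term on the right of \eqref{original}. In particular, \eqref{original} holds under its original hypotheses after an orthogonal change of coordinates in the target of $\Phi_\eps$.
\end{rem}

\begin{proof}
We first bound $E:=B_\eps-B$. By Lemma~\ref{lem:entropy}, the numbers
\[
G_{ij}:=\OT_\eps(\mu_i,\mu_j)-\OT(\mu_i,\mu_j)-\tfrac12L\eps
\]
satisfy $|G_{ij}|\le\frac12L\eps$. We have $A_\eps-A=G+b\one^T+\one b^T$, where $b_i:=\frac14L\eps-\frac12\OT_\eps(\mu_i,\mu_i)$. Since $H_N$ is an orthogonal projection that annihilates $\one$,
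\begin{equation}\label{E}
\|E\|=\tfrac12\|H_NGH_N\|\le\tfrac12\|G\|\le\tfrac14NL\eps .
\end{equation}

Now let $\Delta:=X_\eps X_\eps^T-XX^T$. We apply \eqref{growth}, expand the squares, and use that $X_\eps$ minimizes $f_{B_\eps}$:
\begin{align*}
\frac{\lambda_k-\lambda_{k+1}}{\lambda_k}\|\Delta\|^2
&\le f_B(X_\eps)-f_B(X)\\
&=f_{B_\eps}(X_\eps)-f_{B_\eps}(X)+2\langle E,\Delta\rangle
\le2\|E\|\,\|\Delta\| .
\end{align*}
Therefore,
\begin{equation}\label{Delta}
\|\Delta\|\le\frac{2\lambda_k}{\lambda_k-\lambda_{k+1}}\|E\| ,
\end{equation}
and \eqref{procrustes} gives
\[
\min_{Q\in O(k)}\|X_\eps Q-X\|^2\le\frac{6\lambda_k}{(\lambda_k-\lambda_{k+1})^2}\|E\|^2 .
\]
Inserting \eqref{E} and dividing by $N$, we obtain \eqref{main}.
\end{proof}

\subsection{Error estimate of Sinkhorn MDS with matched signs}

When the leading eigenvalues are simple, \eqref{Delta} also controls the left-hand side of \eqref{original} itself.

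\begin{cor}[Error estimate with matched signs]\label{cor:signs}
Let $k\le\pr(B)$ and $\gamma:=\min_{1\le j\le k}(\lambda_j-\lambda_{j+1})>0$. If $\langle v_{j,\eps},v_j\rangle\ge0$ for $j=1,\ldots,k$, then
\[
\frac1N\sum_{i=1}^N\|\Phi_\eps(\mu_i)-\Phi(\mu_i)\|^2
\le\frac{27(\lambda_1+\cdots+\lambda_k)N}{8\gamma^2}\,L^2\eps^2 .
\]
\end{cor}

\begin{rem}
This bound is at most the first term on the right of \eqref{original} if $4\gamma\ge\lambda_k-\lambda_{k+1}$, and at most the second term if $\lambda_1NL\eps\le\gamma^2$. In both cases \eqref{original} holds exactly as printed. The first case always applies when $k=1$.
\end{rem}

\begin{proof}
Let $x_j$ and $y_j$ be the $j$-th columns of $X$ and $X_\eps$, and put $\Delta_j:=\sum_{l\le j}(y_ly_l^T-x_lx_l^T)$, with $\Delta_0=0$. For $2\le j\le k$, the inequality $\gamma\le\lambda_j$ gives
\[
\frac{\lambda_{j-1}}{\lambda_{j-1}-\lambda_j}\le1+\frac{\lambda_j}{\gamma}\le\frac{2\lambda_j}{\gamma}.
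\]
Hence \eqref{Delta}, applied in dimensions $j$ and (if $j\ge2$) $j-1$, yields
\[
\|y_jy_j^T-x_jx_j^T\|\le\|\Delta_j\|+\|\Delta_{j-1}\|\le\frac{6\lambda_j}{\gamma}\|E\|
\qquad(1\le j\le k).
\]
We now apply \eqref{procrustes} in dimension one to the Gram matrix $x_jx_j^T$. The minimum over $Q=\pm1$ is attained at $Q=1$, because $\langle x_j,y_j\rangle\ge0$. Thus $\|y_j-x_j\|^2\le54\lambda_j\|E\|^2/\gamma^2$. Summing over $j$ and using \eqref{E} proves the claim.
\end{proof}

\section{An explicit example}\label{sec:example}

In this section, we compute both embeddings for $N=3$ and $k=2$. On the real line, with cost $|x-y|^2$, consider
\[
\mu_1=\delta_{-a},\qquad\mu_2=\delta_a,\qquad\mu_3=\tfrac12(\delta_{-1}+\delta_1),
\]
where $a>0$. Then $L=\log2$. Let $0<\eps\le1/100$. A plan from $\mu_3$ to itself is determined by its off-diagonal mass $q$, so
\begin{align*}
s:=\OT_\eps(\mu_3,\mu_3)
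&=\min_{0\le q\le1}\big\{4q+\eps q\log(2q)+\eps(1-q)\log(2-2q)\big\}\\
&=\eps\log\frac{2}{1+e^{-4/\eps}}\in(0,\eps).
\end{align*}
For every other pair, the only plan is the product plan, for which $H=0$. Consequently,
\[
A_{12}=(A_\eps)_{12}=4a^2,\qquad A_{i3}=a^2+1,\qquad(A_\eps)_{i3}=a^2+1-\frac s2\qquad(i=1,2),
\]
and the diagonal entries vanish. These are the squared distances between the points $(-a,0)$, $(a,0)$, $(0,h)$, with $h^2=1$ for $A$ and $h^2=1-s/2$ for $A_\eps$. Centering these points, we find
\begin{equation}\label{exampleB}
B=2a^2uu^T+\frac23ww^T,\qquad B_\eps=2a^2uu^T+\frac{2-s}{3}ww^T,
\end{equation}
where $u:=(-1,1,0)^T/\sqrt2$ and $w:=(-1,-1,2)^T/\sqrt6$ are orthonormal.

\subsection{Failure of the printed estimate}

Choose $a$ so that $2a^2=(4-s)/6$, which lies strictly between $(2-s)/3$ and $2/3$. By \eqref{exampleB}, both matrices have simple eigenvalues, and
\[
v_1=\pm w,\qquad v_2=\pm u,\qquad v_{1,\eps}=\pm u,\qquad v_{2,\eps}=\pm w .
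\]
Take $v_3=v_{3,\eps}=\mathbf 1_3/\sqrt3$. All hypotheses of \cite[Theorem 3.2]{YOC} hold, whichever signs are chosen. Corresponding columns of $X$ and $X_\eps$ are orthogonal, so the left-hand side of \eqref{original} equals
\[
\frac{\tr B+\tr B_\eps}{3}=\frac{8-2s}{9}>\frac23 .
\]
On the other hand, $\lambda_1=2/3$, $\lambda_2-\lambda_3>1/2$, and $L<1$. The right-hand side of \eqref{original} is therefore at most $1024\eps^2+8\eps<1/5$, and \eqref{original} fails. Since the construction works for arbitrarily small $\eps$, no enlargement of the constants $64$ and $4$ would restore the inequality.

\subsection{Optimality of the order in the regularization parameter}

Now fix $a=1/2$, so that $B$ does not depend on $\eps$. For every $Q\in O(2)$, \eqref{exampleB} gives
\[
\|X_\eps Q-X\|\ge\|X\|-\|X_\eps\|=\frac{s/3}{\|X\|+\|X_\eps\|}\ge\frac{s}{6\|X\|}.
\]
Since $s/\eps\to\log2$ as $\eps\to0$, the order $\eps^2$ in Theorem~\ref{thm:main} cannot be improved.

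\section{Conclusions}

In this paper, we derived the error estimate for Sinkhorn MDS by comparing two least-squares problems, with the identity \eqref{square} taking the place of the theorems of Weyl and Davis--Kahan. The statement printed in \cite{YOC} can fail when two leading eigenvalues change order. Up to an orthogonal transformation, it holds under the original hypotheses, and the mean squared error has the optimal order $\eps^2$ (Theorem~\ref{thm:main}). When the leading eigenvalues are simple, matching signs is enough to obtain the same order (Corollary~\ref{cor:signs}).

\end{document}
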